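\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\St}{\mathrm{St}(n,p)}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Alt}{\mathfrak A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\msign}{msign}

\title{Closed-Form Updates on the Stiefel Manifold Beyond Muon:\\
A Classification of Spectral Penalties and Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study steepest descent on the Stiefel manifold of $n\times p$ matrices with
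orthonormal columns, when the size of a step is measured through its singular
values. Solonko, Molozhavenko and Rakhuba found the exact step for the spectral
norm, which is the geometry of Muon. We extend their theorem to every penalty
whose graph is a symmetric arc of an ellipse, parabola or hyperbola. One sign
function of a $2p\times2p$ matrix gives the step. We then prove a converse among
strictly convex analytic penalties: for $n\ge2p\ge12$, any other penalty requires
an eigenvalue problem of order at least $2^{\lfloor p/2\rfloor}$, even if
exponentials, logarithms and arbitrarily many decompositions are allowed. For the
Schatten $q$-norm, a formula of polynomial order exists if and only if
$q\in\{1,2,\infty\}$.
\end{abstract}

\section{Introduction}

The Muon optimizer~\cite{jordan} replaces a momentum matrix $M=U\Sigma V^\top$ by
the update $-UV^\top$, which minimizes $\langle M,B\rangle$ over the unit ball of
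the spectral norm. Many of its variants apply another scalar function to
$\Sigma$. Fractional powers correspond to Schatten norms~\cite{dong,massena}, and
the smoothed update $-M(M^\top M+\mu^2I)^{-1/2}$ corresponds to a convex penalty
on the singular values~\cite{mustafi}. Without constraints, a single singular
value decomposition (SVD) evaluates any of them.

Orthogonality constraints make the question harder. On
\[
\St=\{X\in\R^{n\times p}: X^\top X=I\},\qquad n>p,
\]
the step must lie in the tangent space $T_X=\{B: X^\top B+B^\top X=0\}$, and
changing the singular values of a matrix can take it out of this space. We
consider the \emph{Stiefel penalty problem}
\begin{equation}\label{eq:pen}
\min_{B\in T_X}\ \langle M,B\rangle+\Phi(B),
\qquad \Phi(B)=\sum_{j=1}^p\phi(\sigma_j(B)),
\end{equation}
for an even convex function $\phi$, and the Schatten linear minimization oracle
(LMO)
\begin{equation}\label{eq:lmo}
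\min_{B\in T_X}\ \langle M,B\rangle
\quad\text{subject to}\quad \|B\|_{S_q}\le1 .
\end{equation}
Solonko, Molozhavenko and Rakhuba~\cite{skewon} proved that for $q=\infty$
problem~\eqref{eq:lmo} is solved by the \emph{Skewon} update
\begin{equation}\label{eq:skewon}
B=-\msign\big(\skw(MX^\top)\big)X .
\end{equation}
We determine how far this result extends. The \emph{order} of a formula is the
largest degree of a polynomial equation, or size of an eigenvalue problem, that it
solves (Definition~\ref{def:cf}).

We obtain the following results.
\begin{itemize}
\item We solve~\eqref{eq:pen} by a formula of order $2p$ for all conic penalties
(Section~\ref{sec:conic}), at the same asymptotic cost as Skewon
(Section~\ref{sec:alg}). Formula~\eqref{eq:skewon} is the case of a degenerate
ellipse.
\item We deduce the exact nuclear-norm step, and the exact range of step sizes for
which Skewon is globally optimal on the manifold itself (Section~\ref{sec:norms}).
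\item Our main result is that these lists are complete. Every other regular penalty
(Definition~\ref{def:reg}), and every Schatten norm with $q\notin\{1,2,\infty\}$,
requires order exponential in $\min(p,n-p)$ (Theorem~\ref{thm:main} in
Section~\ref{sec:class}).
\end{itemize}

\subsection{Related Work}

Bernstein~\cite{bernstein}, Cesista~\cite{cesista} and Su~\cite{su} treated the
case $q=\infty$ of~\eqref{eq:lmo} iteratively. The symmetric multiplier $\Lambda$
used below appears in~\cite{bernstein,su}. The closest work to ours
is~\cite{skewon}, whose proof uses a norm-preserving completion and is specific to
the spectral norm. Zeng et al.~\cite{landom} combine a skew-symmetric polar factor
with infeasible iterates. For other norms, Li et al.~\cite{imuon} obtain closed
forms after replacing the constraint by separate bounds on two blocks of $B$, and
Yang and Lai~\cite{yang} drop the tangent constraint. We know of no earlier
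classification for~\eqref{eq:pen} or~\eqref{eq:lmo}.

Our tools have classical origins. Solving a quadratic matrix equation by a sign
function is Roberts' method~\cite{roberts,higham}, and a similar factorization of
a matrix polynomial occurs in Moser and Veselov~\cite{moser}. The value
in~\eqref{eq:nu} is a form of the frequency-domain criterion for Riccati
inequalities~\cite{willems}, which we prove directly. Measuring a formula by the
largest degree it uses follows Bannister et al.~\cite{bannister} and
Duff~\cite{duff}. Lemma~\ref{lem:obstruction} adapts the topological argument of
Arnold and Khovanskii~\cite{khovanskii}, and Lemma~\ref{lem:quad} follows Harris'
scheme for computing monodromy~\cite{harris}. Wang and Lim~\cite{wanglim} rule out
closed forms for a different Stiefel problem, that of geodesics between two
points. The new step in our lower bound is to find, for every non-conic penalty, a
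complex degeneration of~\eqref{eq:pen} to one of two fixed matrix equations.

\subsection{Notation}

We write $\langle M,B\rangle=\tr(M^\top B)$, and $\sym$, $\skw$ for the symmetric
and skew-symmetric parts. The norm $\|B\|_{S_q}$ is the $\ell_q$ norm of the
singular values. For $q=\infty,2,1$ it is also written $\|B\|_2$, $\|B\|_F$,
$\|B\|_*$. For complex matrices, $\top$ is the plain transpose and $*$ is the
conjugate transpose.

We put $\msign(M)=UV^\top$ for a compact SVD of $M$. For a square matrix $C$ with
no eigenvalue on the imaginary axis, $\sign(C)$ acts as $I$ and $-I$ on the
invariant subspaces belonging to the right and left half-planes. Given $X$ and $M$,
we set
\[
A=\skw(X^\top M),\qquad M_\perp=(I-XX^\top)M,\qquad Q=M_\perp^\top M_\perp,
\]
\[
\nu=\max\{\langle M,B\rangle: B\in T_X,\ \|B\|_*\le1\}.
\]
The orthogonal complement of $T_X$ is $\{X\Lambda:\Lambda=\Lambda^\top\}$, and the
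projection of $M$ onto $T_X$ is $XA+M_\perp$.

\section{Conic penalty problem}\label{sec:conic}

In this section we solve~\eqref{eq:pen} for the penalties
\[
\phi^{\rm ell}_\mu(s)=-\mu\sqrt{1-s^2},\qquad
\phi^{\rm par}_\mu(s)=\tfrac\mu2s^2,\qquad
\phi^{\rm hyp}_\mu(s)=\mu\sqrt{1+s^2},
\]
where the first is $+\infty$ for $|s|>1$. The elliptic penalty gives smoothed
Muon, and at $\mu=0$ it is the constraint $\|B\|_2\le1$. The hyperbolic penalty is
a smoothed nuclear norm. We call $\phi$ \emph{conic} if it is one of these three
functions, with $\mu>0$, up to an additive constant and a rescaling of $s$. Such a
rescaling only rescales $M$ and $B$. The parabolic case is solved by
$B=-(XA+M_\perp)/\mu$.

\begin{proposition}[Lewis~\cite{lewis}]\label{prop:lewis}
Let $\phi$ be even, convex, lower semicontinuous and finite near $0$. Then $\Phi$
is convex. Its subdifferential at $B$ consists of the matrices $U\diag(y)V^\top$,
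where $B=U\diag(\sigma)V^\top$ is any thin SVD and $y_j\in\partial\phi(\sigma_j)$.
\end{proposition}

Since $\Phi$ is finite near $0\in T_X$, a matrix $B\in T_X$ solves~\eqref{eq:pen}
if and only if
\begin{equation}\label{eq:kkt}
-(M+X\Lambda)\in\partial\Phi(B)\quad\text{for some }\Lambda=\Lambda^\top .
\end{equation}

\begin{theorem}[Conic update]\label{thm:conic}
Let $\zeta=i$ for $\phi=\phi^{\rm ell}_\mu$ and $\zeta=1$ for
$\phi=\phi^{\rm hyp}_\mu$. Assume $\mu>0$; in the elliptic case we also allow
$\mu=0$ if $Q\succ0$. The elliptic problem always has a minimizer. The hyperbolic
problem has one if and only if $\mu>\nu$. When it exists, the minimizer is unique
and is given by
\begin{equation}\label{eq:formula}
B=-\zeta\begin{bmatrix}X&M_\perp\end{bmatrix}
\sign(\mathcal C/\zeta)\begin{bmatrix}I\\0\end{bmatrix},
\qquad
\mathcal C=\begin{bmatrix}2A&\zeta^2\mu^2I-Q\\ I&0\end{bmatrix}.
\end{equation}
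\end{theorem}

\begin{proof}
The elliptic objective is continuous on its compact domain. The hyperbolic
objective is at least $(\mu-\nu)\|B\|_*$ on $T_X$, so it has a minimizer if
$\mu>\nu$.

Let $B$ be any minimizer. We claim that there is $H\succ0$ with
\begin{equation}\label{eq:H}
M+X\Lambda=-BH,\qquad H(I+\zeta^2B^\top B)H=\mu^2I .
\end{equation}
For $\mu>0$ this is~\eqref{eq:kkt} with $H=\mu(I+\zeta^2B^\top B)^{-1/2}$. In the
elliptic case $\|B\|_2<1$, because $\partial\phi(1)$ is empty. For $\mu=0$,
Proposition~\ref{prop:lewis} gives~\eqref{eq:H} with $H=V\diag(y)V^\top\succeq0$,
where $y_j=0$ unless $\sigma_j=1$. This $H$ is invertible because
$M_\perp=-(I-XX^\top)BH$ has rank $p$. In the hyperbolic case~\eqref{eq:H} gives
$\nu\le\|M+X\Lambda\|_2=\|BH\|_2<\mu$, which completes the existence statement.

Put $K=-X^\top B$, a skew-symmetric matrix. The first identity in~\eqref{eq:H}
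yields
\begin{equation}\label{eq:K}
KH=X^\top M+\Lambda,\qquad -B=XK+M_\perp H^{-1}.
\end{equation}
Hence $HB^\top BH=Q-HK^2H$. Taking the skew-symmetric part of $KH$, and using the
second identity in~\eqref{eq:H}, we obtain
\begin{equation}\label{eq:two}
2A=KH+HK,\qquad Q-\zeta^2\mu^2I=H(K^2-\zeta^2I)H .
\end{equation}
Let $T_\pm=(K\pm\zeta I)H$. Then $2A-T_\pm=H(K\mp\zeta I)$, so
$(2A-T_\pm)T_\pm=Q-\zeta^2\mu^2I$. Equivalently,
\[
\mathcal C\begin{bmatrix}T_\pm\\I\end{bmatrix}
=\begin{bmatrix}T_\pm\\I\end{bmatrix}T_\pm .
\]

The matrix $\pm T_\pm/\zeta$ is similar to $H^{1/2}(I\pm K/\zeta)H^{1/2}$, which
has a positive definite Hermitian part. Indeed, for $\zeta=1$ this part is $H$.
For $\zeta=i$ the matrix $K/i$ is Hermitian, and $\|K\|_2<1$
because~\eqref{eq:two} gives $H(I-K^\top K)H=Q+\mu^2I\succ0$.

Thus $\mathcal C/\zeta$ has $p$ eigenvalues in each open half-plane, and
\[
\sign(\mathcal C/\zeta)\begin{bmatrix}T_\pm\\I\end{bmatrix}
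=\pm\begin{bmatrix}T_\pm\\I\end{bmatrix}.
\]
Subtracting these two identities and multiplying on the right by $(2H)^{-1}$ gives
\begin{equation}\label{eq:KH}
\zeta\sign(\mathcal C/\zeta)\begin{bmatrix}I\\0\end{bmatrix}
=\begin{bmatrix}K\\H^{-1}\end{bmatrix}.
\end{equation}
By~\eqref{eq:K}, every minimizer equals~\eqref{eq:formula}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:conic} contains the main theorem of~\cite{skewon}. Let $\mu=0$
and $\Omega=\skw(MX^\top)$. Then
$2\Omega[X\ M_\perp]=[X\ M_\perp]\mathcal C$, so for $Q\succ0$
formula~\eqref{eq:formula} becomes~\eqref{eq:skewon}, with value $-\|\Omega\|_*$.
For singular $Q$, append the rows $\epsilon I$ to $M$ and $p$ zero rows to $X$,
and let $\epsilon\to0$. The optimal value is again $-\|\Omega\|_*$, and the
feasible matrix~\eqref{eq:skewon} attains it. Conversely, appending the rows
$\mu I$ reduces the elliptic case to~\cite{skewon}. This reduction does not apply
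to the hyperbolic case, where the extra rows would be imaginary.
\end{remark}

\section{Nuclear and spectral norm problems}\label{sec:norms}

We now draw two consequences of Theorem~\ref{thm:conic}. The nuclear-norm LMO is
located at the threshold where the hyperbolic problem ceases to be solvable.

\begin{proposition}[Nuclear-norm update]\label{prop:nuclear}
For all $X$ and $M$,
\begin{equation}\label{eq:nu}
\nu^2=\max_{\omega\in\R}\big\{\lambda_{\max}(Q+2i\omega A)-\omega^2\big\}.
\end{equation}
Let $v\in\CC^p$ be a unit top eigenvector at a maximizing $\omega$, and let
$u=(v^*Av)Xv+M_\perp v$. If $\nu>0$, then $B=-\nu^{-1}\operatorname{Re}(uv^*)$
solves~\eqref{eq:lmo} for $q=1$.
\end{proposition}

\begin{proof}
Denote the right-hand side of~\eqref{eq:nu} by $\nu_0^2$. Since $v^*Av$ is purely
imaginary, maximizing first over $\omega$ gives
\[
\nu_0^2=\max_{\|v\|=1}\big(v^*Qv+|v^*Av|^2\big).
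\]
The vector in the statement attains this maximum, so $\|u\|=\nu_0$. The matrix
$X^\top uv^*=(v^*Av)vv^*$ is skew-Hermitian. Hence $\operatorname{Re}(uv^*)\in T_X$.
Its nuclear norm is at most $\nu_0$, and
\[
\langle M,\operatorname{Re}(uv^*)\rangle
=\operatorname{Re}\big(v^*(XA+M_\perp)^\top u\big)=\nu_0^2 .
\]
Therefore $\nu\ge\nu_0$, and it remains to prove equality.

Suppose $\nu>\nu_0$, and take $\zeta=1$. If $-i\omega$, with $\omega$ real, is an
eigenvalue of $\mathcal C$, then $\mu^2$ is an eigenvalue of
$Q+2i\omega A-\omega^2I$, so $\mu\le\nu_0$. Thus~\eqref{eq:formula} is continuous
in $\mu$ on $(\nu_0,\infty)$. As $\mu\downarrow\nu$, the hyperbolic minimizers
converge, and their limit is a minimizer for $\mu=\nu$. This contradicts
Theorem~\ref{thm:conic}.
\end{proof}

For the spectral norm, \eqref{eq:lmo} is the linearization of the nonconvex problem
\begin{equation}\label{eq:finite}
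\min_{Z\in\St}\ \langle M,Z\rangle\quad\text{subject to}\quad
\|Z-X\|_2\le2\sin(\theta/2),\qquad 0<\theta<\pi .
\end{equation}
The matrices in~\eqref{eq:KH} decide when the linearization loses nothing.

\begin{proposition}[Exact finite step]\label{prop:finite}
Let $Q\succ0$. Take $B$, $K$, $H$ from~\eqref{eq:formula} and~\eqref{eq:KH} with
$\zeta=i$ and $\mu=0$. Then $Z_\theta=X\cos\theta+B\sin\theta$
solves~\eqref{eq:finite} if and only if
\[
\Xi:=H\cot\theta-\sym(KH-X^\top M)\succeq0 .
\]
In that case it is the only solution. The condition holds for all sufficiently
small $\theta$.
\end{proposition}

\begin{proof}
On $\St$ the constraint reads $\sym(X^\top Z)\succeq I\cos\theta$.
By~\eqref{eq:H}, $B^\top B=I$, so $Z_\theta\in\St$ and
$\sym(X^\top Z_\theta)=I\cos\theta$. By~\eqref{eq:H} and~\eqref{eq:K},
$M=X\Xi-Z_\theta H/\sin\theta$. Hence, for every $Z\in\St$,
\[
\langle M,Z-Z_\theta\rangle
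=\langle\Xi,\sym(X^\top Z)-I\cos\theta\rangle
+\frac{\|(Z-Z_\theta)H^{1/2}\|_F^2}{2\sin\theta}.
\]
This proves sufficiency and uniqueness.

If $\Xi\not\succeq0$, choose $S\succ0$ with $\langle\Xi,S\rangle<0$. The matrix
$[X\ Z_\theta]$ has full column rank by~\eqref{eq:K}, so there is $W$ with
$X^\top W=S$ and $Z_\theta^\top W=0$. A smooth curve in $\St$ leaving $Z_\theta$
with velocity $W$ is initially feasible and decreases the objective.
\end{proof}

\section{Conic update algorithm}\label{sec:alg}

Formula~\eqref{eq:formula} can be evaluated in real arithmetic, because
$\zeta\sign(\mathcal C/\zeta)=\mathcal C(\zeta^2\mathcal C^2)^{-1/2}$ with the
principal square root. Algorithm~\ref{alg} lists the steps. Line~3 can use a Schur
decomposition, or the Newton iteration $Y\leftarrow\frac12(Y+\zeta^2Y^{-1})$
started at $\mathcal C$, which converges quadratically~\cite[Chapter~5]{higham}.
With the usual cubic cost for a dense decomposition, the total is
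$\mathcal O(np^2)$.

\begin{algorithm}[ht]
\caption{Conic update}\label{alg}
\begin{algorithmic}[1]
\Require $X$, $M$, $\mu$ and $\zeta^2=\pm1$, with a minimizer as in
Theorem~\ref{thm:conic}
\State $A=\skw(X^\top M)$,\quad $M_\perp=M-X(X^\top M)$ \Comment{$\mathcal O(np^2)$}
\State Form $Q=M_\perp^\top M_\perp$ and $\mathcal C$ \Comment{$\mathcal O(np^2)$}
\State $Y=\mathcal C(\zeta^2\mathcal C^2)^{-1/2}$, with $p\times p$ blocks $Y_{ij}$
\Comment{$\mathcal O(p^3)$}
\State \Return $B=-XY_{11}-M_\perp Y_{21}$ \Comment{$\mathcal O(np^2)$}
\end{algorithmic}
\end{algorithm}

\section{Classification of closed forms}\label{sec:class}

To state the converse of Theorem~\ref{thm:conic}, we fix a class of penalties and
a notion of formula.

\begin{definition}\label{def:reg}
Let $\phi$ be even, convex and lower semicontinuous, and let $(-R,R)$, with
$0<R\le\infty$, be the interior of its domain. We call $\phi$ \emph{regular} if it
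is strictly convex on $(-R,R)$, real analytic on $(0,R)$, and, when $R<\infty$,
satisfies $\phi'(s)\to\infty$ as $s\uparrow R$.
\end{definition}

Conic penalties are regular. So are $|s|^q/q$ for $1<q<\infty$, the barrier
$-\log(1-s^2)$, and $\cosh s$.

\begin{definition}\label{def:cf}
A \emph{program of order $N$} is a finite list of instructions, each producing one
complex number of one of the following kinds:
\begin{itemize}
\item an entry of the input, or a fixed constant;
\item a sum, product, reciprocal, exponential or logarithm of earlier numbers;
\item a root of a monic polynomial of degree at most $N$ whose coefficients are
earlier numbers.
\end{itemize}
A \emph{run} is any choice of the roots and logarithms for which all instructions
are defined. A problem has a \emph{closed form of order $N$} if there is a
countable family of such programs with the following property. For every input
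that has a minimizer, some run of some program produces all entries of a minimizer.
\end{definition}

The definition allows case distinctions, loops that terminate, and arbitrary real
powers. It allows complex conjugation, since the input is real and a run can be
repeated with all numbers conjugated. It therefore covers any finite number of
eigenvalue, Schur, polar and singular value decompositions of matrices with at most
$N$ columns.

\begin{theorem}[Classification]\label{thm:main}
Let $k=\lfloor\min(p,n-p)/2\rfloor$.
\begin{enumerate}
\item Let $\phi$ be regular. If $\phi$ is conic, then~\eqref{eq:pen} has a closed
form of order $2p$. If $\phi$ is not conic and $k\ge3$, then every closed form has
order at least $2^k$.
\item For $q=1,2,\infty$, problem~\eqref{eq:lmo} has a closed form of order
$2p^2$, $2$, $2p$, respectively. For every other $q\in(1,\infty)$ and $k\ge3$,
every closed form has order at least $2^k$.
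\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in part~1 follows from Section~\ref{sec:conic}. The lower bound is
proved in Appendix~\ref{app}.

Let $q\in(1,\infty)\setminus\{2\}$. If $B$ solves~\eqref{eq:lmo}, then by
homogeneity $(-\langle M,B\rangle)^{1/(q-1)}B$ solves~\eqref{eq:pen} for
$\phi(s)=|s|^q/q$. This penalty is regular and not conic, so part~1 gives the
lower bound in part~2.

For $q=2$ we normalize $-(XA+M_\perp)$. For $q=\infty$ we use~\eqref{eq:skewon},
where $\skw(MX^\top)$ has rank at most $2p$.

For $q=1$, consider
\[
\chi(t,\omega)=\det\big((t+\omega^2)I-Q-2i\omega A\big).
\]
This is a real polynomial, monic of degree $2p$ in $\omega$. Its squarefree part
$\tilde\chi\in\R[t][\omega]$ is monic, has the same zeros, and is computed by
arithmetic with finitely many case distinctions. By~\eqref{eq:nu}, $\nu^2$ is the
largest real $t$ for which $\tilde\chi(t,\cdot)$ has a real root. That root is
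multiple, because a simple real root would persist for larger $t$. So $\nu^2$ is a
zero of the discriminant of $\tilde\chi$ with respect to $\omega$. The discriminant
is a nonzero polynomial in $t$. Its degree is at most $p(2p-1)$, since all roots
$\omega$ are $\mathcal O(|t|^{1/2})$ as $t\to\infty$. Given $\nu^2$, a maximizing
$\omega$ is a root of $\chi(\nu^2,\cdot)$, and Proposition~\ref{prop:nuclear} gives
the minimizer.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} concerns exact formulas. It does not limit iterative
methods that solve these convex problems to a prescribed accuracy. We do not claim
that $2^k$ is the exact order.
\end{remark}

\section{Conclusion}

The exact Muon update on the Stiefel manifold belongs to a family of exact updates
indexed by conics, each computed from at most one matrix function of order $2p$.
This family also yields the nuclear-norm step and an exact finite step for the
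spectral norm. For $n\ge2p$, no further regular penalty and no further Schatten
norm admits a formula of subexponential order.

\begin{thebibliography}{99}
\bibitem{jordan} K. Jordan et al., Muon: An optimizer for hidden layers in neural
networks, blog post, 2024.
\bibitem{dong} Y. Dong, W. Sawin, Muon$^p$: Muon with fractional spectral powers,
arXiv:2606.13867.
\bibitem{massena} T. Massena, C. Friedrich, M. Serrurier, From SGD to Muon:
Adaptive optimization via Schatten-$p$ norms, arXiv:2605.19781.
\bibitem{mustafi} A. Mustafi, S. Mukherjee, B. K. Sriperumbudur, Move on Muon: A
Hamiltonian probability gradient flow perspective of Muon optimizer,
arXiv:2605.23871.
\bibitem{skewon} M. Solonko, A. Molozhavenko, M. Rakhuba, Muon on the Stiefel
manifold admits an exact closed-form update, arXiv:2608.06218.
\bibitem{bernstein} J. Bernstein, Modular manifolds, blog post, 2025.
\bibitem{cesista} F. L. Cesista, Heuristic solutions for steepest descent on the
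Stiefel manifold, blog post, 2025.
\bibitem{su} J. Su, Steepest descent on manifolds: 3. Muon + Stiefel, blog post,
2025.
\bibitem{landom} Y. Zeng, Q. Deng, D. Ge, Y. Ye, Infeasible momentum orthogonalized
methods for optimization on the Stiefel manifold, arXiv:2610.41406.
\bibitem{imuon} Y. Li et al., iMuon: Intrinsic spectral optimization on Riemannian
matrix manifolds, arXiv:2605.09238.
\bibitem{yang} K. Yang, L. Lai, Manifold constrained steepest descent for smooth
and closed-set optimization, arXiv:2601.21487.
\bibitem{roberts} J. D. Roberts, Linear model reduction and solution of the
algebraic Riccati equation by use of the sign function, Int. J. Control 32 (1980),
677--687.
\bibitem{higham} N. J. Higham, \emph{Functions of Matrices}, SIAM, 2008.
\bibitem{moser} J. Moser, A. P. Veselov, Discrete versions of some classical
integrable systems and factorization of matrix polynomials, Comm. Math. Phys. 139
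(1991), 217--243.
\bibitem{willems} J. C. Willems, Least squares stationary optimal control and the
algebraic Riccati equation, IEEE Trans. Automat. Control 16 (1971), 621--634.
\bibitem{bannister} M. J. Bannister, W. E. Devanny, D. Eppstein, M. T. Goodrich,
The Galois complexity of graph drawing, arXiv:1408.1422.
\bibitem{duff} T. Duff, A Galois-theoretic complexity measure for solving systems
of algebraic equations, arXiv:2503.17884.
\bibitem{khovanskii} A. Khovanskii, \emph{Topological Galois Theory}, Springer,
2014.
\bibitem{harris} J. Harris, Galois groups of enumerative problems, Duke Math. J. 46
(1979), 685--724.
\bibitem{wanglim} R. T. Wang, L.-H. Lim, No closed-form formula for Stiefel
geodesics, arXiv:2610.37568.
\bibitem{lewis} A. S. Lewis, The convex analysis of unitarily invariant matrix
functions, J. Convex Anal. 2 (1995), 173--183.
\end{thebibliography}

\appendix
\section{Additional proofs}\label{app}

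We prove the lower bound in part~1 of Theorem~\ref{thm:main}. Continued to complex
inputs, the minimizer has many branches. We find $2^k$ of them that are permuted by
the alternating group, which a formula of smaller order cannot reproduce.

\subsection{Monodromy obstruction}

A \emph{system} is a holomorphic equation $G(z;t)=0$ on an open set, with unknowns
$z$, parameters $t$, and as many equations as unknowns. A solution $(z,t)$ is
\emph{simple} if $\partial_zG$ is invertible there. The system \emph{exhibits
$\Alt_d$} if there are $d$ distinct simple solutions over some $t_0$, and finitely
many loops at $t_0$, such that:
\begin{itemize}
\item along each loop these solutions continue through simple solutions and are
permuted among themselves;
\item the resulting permutations generate a group containing the alternating group
$\Alt_d$.
\end{itemize}

\begin{lemma}\label{lem:ops}
(a) A system exhibits $\Alt_d$ if a system derived from it by any of the following
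operations does: multiplication by a constant invertible matrix; a holomorphic
substitution $t=t(t')$, $z=z(z',t')$ that is affine and invertible in $z'$;
elimination of some unknowns by the implicit function theorem.

(b) Suppose $G_\epsilon\to G_0$ uniformly on compact subsets of the domain of
$G_0$. If a loop permutes finitely many simple solutions of $G_0$, then for small
$\epsilon$ it permutes nearby simple solutions of $G_\epsilon$ in the same way. In
particular, if $G_0$ exhibits $\Alt_d$, so does $G_\epsilon$.
\end{lemma}

\begin{proof}
In (a), loops map to loops and distinct simple solutions map to distinct simple
solutions. For elimination, note that the reduced Jacobian is a Schur complement.

In (b), the continued solutions form a compact set on which $\partial_zG_0$ is
invertible. Derivatives converge by the Cauchy estimates. By the implicit function
theorem, each point of this set has exactly one nearby solution of $G_\epsilon$
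over the same parameter. That solution is simple and varies continuously.
\end{proof}

\begin{lemma}\label{lem:obstruction}
Suppose that a system exhibits $\Alt_d$ with $d\ge5$, and that its simple solutions
form a connected set. Let $z(t)$ be a holomorphic branch of simple solutions near a
real parameter. If, for every nearby real $t$, some run of a program from a fixed
countable family of order $N$ produces $z(t)$, then $N\ge d$.
\end{lemma}

\begin{proof}
\emph{Step 1: a holomorphic run.} One program, with fixed output positions, works
on a set of real $t$ of positive outer measure. Fix a run $f_1,\dots,f_s$ for each
such $t$. We make the $f_j$ holomorphic one at a time, shrinking the set but
keeping its outer measure positive.

Suppose $f_1,\dots,f_{j-1}$ agree on the set with holomorphic functions on a
complex ball, and let $\mathbb F$ be the field they generate over $\CC$. If $f_j$
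is a reciprocal or logarithm, discard the zeros of its argument. If it is a root,
factor its polynomial over $\mathbb F$, and discard the zeros of the denominators
and discriminants of the irreducible factors. A nonzero holomorphic function
vanishes on a null set of real points, so we lose only a null set. The possible
values of $f_j$ now form countably many holomorphic branches over countably many
balls. One branch agrees with the run on a set of positive outer measure.

At the end, the outputs agree with $z$ on such a set, and hence identically. We
have obtained germs $f_1,\dots,f_s$ that include the entries of $z$. For each $j$
there is a nonzero germ $\Delta_j$, polynomial in $f_1,\dots,f_{j-1}$, such that
$f_j$ continues along every path on which the earlier germs continue and
$\Delta_j\ne0$.

\emph{Step 2: the base point.} The zeros of $\Delta_j$ have real codimension two,
so a small perturbation of a path avoids them. By connectedness, $z$ continues
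along some path to one of the $d$ given solutions. Perturb this path successively
for $j=1,\dots,s$. All the $f_j$ then continue to a point near $t_0$ at which every
$\Delta_j$ is nonzero. We take this point as the new $t_0$.

\emph{Step 3: the loops.} Suppose $N<d$. We show by induction on $j$ that there are
finitely many loops whose permutations generate $\Alt_d$ and along which the germs
$f_1,\dots,f_j$ return to themselves. For $j=0$, take suitable words in the given
loops. For the inductive step, perturb the loops to avoid the zeros of $\Delta_j$,
and let $\mathcal G$ be the free group on them. Only logarithms and roots need an
argument.

If $f_j$ is a logarithm, each loop adds a constant to it. Hence the commutator
subgroup of $\mathcal G$ fixes $f_j$. This subgroup maps onto $\Alt_d$, because
$\Alt_d$ is perfect.

If $f_j$ is a root, its orbit under $\mathcal G$ has at most $N$ elements. The image
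of its stabilizer therefore has index at most $N$ in $\Alt_d$. For $d\ge5$, the
group $\Alt_d$ has no proper subgroup of index less than $d$. So the stabilizer
maps onto $\Alt_d$.

In both cases finitely many words suffice as the new loops. For $j=s$ we conclude
that $\Alt_d$ fixes one of the $d$ solutions, a contradiction.
\end{proof}

\subsection{Two model systems}

Throughout, $k\ge3$ and $d=2^k$.

\begin{lemma}\label{lem:quad}
Fix nonzero $\alpha_1,\dots,\alpha_k\in\CC$. The system
\begin{equation}\label{eq:quad}
\alpha_ix_i^2+(\Gamma x)_i=t_i,\qquad i=1,\dots,k,
\end{equation}
with parameters $t\in\CC^k$ and $\Gamma=\Gamma^\top\in\CC^{k\times k}$, has $d$
simple solutions for generic parameters. Every permutation of them is induced by a
loop.
\end{lemma}

\begin{proof}
Replace $x_i$ by $\lambda_ix_i$ and multiply equation $i$ by $\lambda_i$, where
$\lambda_i^3\alpha_i=1$. This keeps $\Gamma$ symmetric, so we may assume
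$\alpha_i=1$. There are no solutions at infinity, so by B\'ezout's theorem there are
always $d$ solutions, counted with multiplicity. They are simple, and form a
covering, over a Zariski open set $O$. This set contains $\Gamma=0$,
$t=(1,\dots,1)$.

For $x\ne y$, the map $\Gamma\mapsto\Gamma(x-y)$ from symmetric matrices to $\CC^k$
is surjective. Hence the tuples $(x,y,\Gamma,t)$ in which $x\ne y$ both
solve~\eqref{eq:quad} form an affine bundle over $\{x\ne y\}$. This is an
irreducible variety, so its part over $O$ is connected. The monodromy group is
therefore $2$-transitive.

It remains to find a transposition. Take $\Gamma_{1j}=\Gamma_{j1}=2^j\epsilon^2$
for $j\ge2$, with all other entries zero. Put $t=(\epsilon^2\tau,1,\dots,1)$ and
$x_1=\epsilon y$. The system becomes
\[
y^2+\sum_{j\ge2}2^jx_j=\tau,\qquad x_j^2+2^j\epsilon^3y=1\quad(j\ge2).
\]
At $\epsilon=0$ we have $x_j=\pm1$, and the $2^{k-1}$ sums $\sum_j\pm2^j$ are
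distinct. A small circle in $\tau$ around one sum exchanges exactly two of the $d$
solutions. By Lemma~\ref{lem:ops}(b), this persists for small $\epsilon\ne0$. A
$2$-transitive group containing a transposition is the full symmetric group.
\end{proof}

\begin{lemma}\label{lem:model}
Let $r\in\{3,5\}$. The system $Z^r+CZ+ZC=D$ in complex symmetric $k\times k$
matrices, with unknown $Z$ and parameters $C,D$, exhibits $\Alt_d$.
\end{lemma}

\begin{proof}
The system describes the critical points of
$V=\tr\big(Z^{r+1}/(r+1)+CZ^2-DZ\big)$. Take $C=\diag(c)$. Write $Z=\diag(u)+Y$ and
$D=\diag(\tau)+\delta$, where $Y$ and $\delta$ have zero diagonals. With
$h(x,y)=\sum_{l=0}^{r-1}x^ly^{r-1-l}$ and $\ell_{ij}(u)=h(u_i,u_j)+c_i+c_j$, we have
\[
V=\sum_i\Big(\frac{u_i^{r+1}}{r+1}+c_iu_i^2-\tau_iu_i\Big)
+\sum_{i<j}\big(\ell_{ij}(u)Y_{ij}^2-2\delta_{ij}Y_{ij}\big)+\mathcal O(\|Y\|^3).
\]

We fix $c_i=-\frac r2\xi_i^{r-1}$, where $\xi\in\CC^k$ is chosen so that, for
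$i\ne j$,
\begin{equation}\label{eq:generic}
\xi_i\ne0,\qquad \ell_{ij}(\xi)\ne0,\qquad
\kappa_{ij}:=-\partial_{u_i}\partial_{u_j}(1/\ell_{ij})(\xi)\ne0 .
\end{equation}
To see that this is possible, put $\ell(x,y)=h(x,y)-\frac r2(x^{r-1}+y^{r-1})$. The
last two conditions say that $\ell$ and $2h_xh_y-\ell h_{xy}$ do not vanish at
$(\xi_i,\xi_j)$. Neither polynomial is identically zero, since $\ell(1,0)=1-r/2$,
$\ell(1,1)=0$ and $h_x(1,1)=h_y(1,1)=\binom r2$. So a generic $\xi$ works.

Near $u=\xi$, $Y=\delta=0$, we eliminate $Y$ by the implicit function theorem. The
remaining equations are
\[
\Theta_i(u,\delta):=u_i^r+2c_iu_i+\partial_{u_i}J(u,\delta)=\tau_i,
\qquad
J(u,\delta)=-\sum_{i<j}\frac{\delta_{ij}^2}{\ell_{ij}(u)}+\mathcal O(\|\delta\|^3),
\]
with $J$ holomorphic. Introduce an unknown $x$ and parameters $(\delta',s,t)$ by
\[
\delta=\epsilon\delta',\qquad u=\xi+\epsilon^2(s+x),\qquad
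\tau=\Theta(\xi+\epsilon^2s,\epsilon\delta')+\epsilon^4t .
\]
The derivative of $u_i^r+2c_iu_i$ vanishes at $\xi_i$. After division by
$\epsilon^4$, the equations therefore converge to~\eqref{eq:quad}, uniformly on
compact sets, with
\[
\alpha_i=\binom r2\xi_i^{r-2},\qquad
\Gamma=2\diag(\alpha_is_i)-\sum_{i<j}(\delta'_{ij})^2\,\nabla_u^2(1/\ell_{ij})(\xi).
\]

Thus $\Gamma_{ij}=\kappa_{ij}(\delta'_{ij})^2$ for $i\ne j$, while $s$ controls the
diagonal freely. Perturb each loop from Lemma~\ref{lem:quad} so that no
off-diagonal entry of $\Gamma$ vanishes on it. Traversed twice, it lifts to a closed
loop in $(\delta',s,t)$, by~\eqref{eq:generic}. The squares of all permutations
generate $\Alt_d$, so the limit system exhibits $\Alt_d$. Lemma~\ref{lem:ops}
completes the proof.
\end{proof}

\subsection{A local characterization of conics}

Let $\phi$ be regular and not conic. Choose an interval in $(0,R)$ on which
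$\phi''>0$. The relation
\[
g\big(\phi'(s)^2\big)=s/\phi'(s)
\]
defines a positive analytic function $g$ on an interval
$\mathcal I\subset(0,\infty)$. Let $\psi$ be an antiderivative of $g$.

The function $g^{-2}$ is not affine on any subinterval. Indeed, if
$g(x)^{-2}=\alpha+\kappa x$, then by analyticity
$(1-\kappa s^2)\phi'(s)^2=\alpha s^2$ on all of $(0,R)$. Hence $\alpha>0$ and
$\phi'(s)=\sqrt\alpha\,s/\sqrt{1-\kappa s^2}$. Regularity forces $R=\kappa^{-1/2}$
if $\kappa>0$, and $R=\infty$ otherwise. So $\phi$ would be conic.

\begin{lemma}\label{lem:scalar}
There are $x_0\in\mathcal I$ with $g'(x_0)\ne0$, nonzero $a,\gamma\in\CC$, and
$m\in\{2,3\}$ such that
\[
\psi(x_0+2az+z^2)+\psi(x_0-2az+z^2)=2\psi(x_0)+\gamma z^{2m}+\mathcal O(z^{2m+2}).
\]
\end{lemma}

\begin{proof}
Since $g$ is not constant, we may shrink $\mathcal I$ so that $g'\ne0$ on it. Put
$b=-2g/g'$ and $w=b'$. For $x_0\in\mathcal I$, choose $a$ with $4a^2=b(x_0)$. The
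left-hand side is even in $z$. Its coefficients of $z^2,z^4,z^6$ are
$2e_1,2e_2,2e_3$, evaluated at $x_0$, where
\[
e_1=g+\frac{bg'}2=0,\qquad
e_2=\frac{g'}2+\frac{bg''}2+\frac{b^2g'''}{24},\qquad
e_3=\frac{g''}6+\frac{bg'''}4+\frac{b^2g^{(4)}}{24}+\frac{b^3g^{(5)}}{720}.
\]
It suffices to show that $e_2$ and $e_3$ do not both vanish identically. Suppose
they do.

Differentiating $g'=-2g/b$ twice gives
\[
e_2=\frac g{12b}\big(bw'-2(w+1)(w-4)\big).
\]
Hence $bw'=2(w+1)(w-4)$. By induction, $g^{(j)}=g\,\pi_j(w)/b^j$ for the
polynomials
\[
\pi_0=1,\qquad \pi_{j+1}=-(2+jw)\pi_j+2(w+1)(w-4)\frac{d\pi_j}{dw}.
\]
The identity $e_3=0$ now reads $\Pi(w)=0$, where
$\Pi=\pi_2/6+\pi_3/4+\pi_4/24+\pi_5/720$.

At $w=-1$ the recursion is $\pi_{j+1}=(j-2)\pi_j$. It gives $\pi_2=2$ and
$\pi_3=\pi_4=\pi_5=0$, so $\Pi(-1)=1/3$. Thus $\Pi$ is a nonzero polynomial, and the
continuous function $w$ is a constant different from $-1$. The differential equation
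then forces $w=4$. Consequently $b=4(x-x_1)$ for some $x_1$, and
$g'/g=-1/(2(x-x_1))$. This makes $g^{-2}$ affine, a contradiction.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

Take $x_0,a,\gamma,m$ from Lemma~\ref{lem:scalar}. Choose $\rho>0$ such that $g$ is
holomorphic and nonzero on the disc $|x-x_0|<\rho$, and the real points of this disc
lie in $\mathcal I$. Let $\mathcal U$ be the set of complex symmetric $k\times k$
matrices $P$ with $\|P-x_0I\|_2<\rho$. On $\mathcal U$, the matrices $g(P)$ and
$\psi(P)$ are defined by power series, and $g(P)$ is invertible.

Consider the following system of $k\times k$ matrices, with unknown $L$ and
parameters $E$, $Q_1=Q_1^\top$, $Q_2=Q_2^\top$:
\begin{equation}\label{eq:sys}
\begin{gathered}
(L+E)\,g(P_1)+g(P_2)\,(L-E)=0,\\
P_1=Q_1+(L+E)^\top(L+E),\qquad P_2=Q_2+(L-E)(L-E)^\top .
\end{gathered}
\end{equation}
Its domain is given by $P_1,P_2\in\mathcal U$. Its left-hand side is
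$\frac12\nabla_LF$, where $F=\tr\psi(P_1)+\tr\psi(P_2)$. We verify the hypotheses of
Lemma~\ref{lem:obstruction}.

\medskip\noindent\emph{Step 1: the simple solutions form a connected set.}
The solutions of~\eqref{eq:sys} are parametrized holomorphically by
$(P_1,P_2,K)\in\mathcal U^2\times\CC^{k\times k}$ through
\[
L+E=Kg(P_1)^{-1},\qquad L-E=-g(P_2)^{-1}K ,
\]
with $Q_1,Q_2$ then determined by the second line of~\eqref{eq:sys}. At $K=0$,
$P_1=P_2=x_0I$, the Jacobian in $L$ is $2g(x_0)$ times the identity. So the simple
solutions are the complement of a proper analytic subset of a connected complex
manifold, and they form a connected set. Let $L(E,Q_1,Q_2)$ be the branch through
this point. It is defined near $(0,x_0I,x_0I)$ and is real for real parameters.

\medskip\noindent\emph{Step 2: a closed form for~\eqref{eq:pen} computes this branch.}
Let $X$ consist of the first $p$ columns of $I_n$, and let $X_1,X_2$ be its first
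two groups of $k$ columns. Let $Y_1,Y_2$ be two disjoint groups of $k$ columns among
the last $n-p$ columns of $I_n$. For real parameters near $(0,x_0I,x_0I)$, take
Cholesky factorizations $Q_j=S_j^\top S_j$ and set
\[
M=\begin{bmatrix}X_2E+Y_1S_1&\ -X_1E^\top+Y_2S_2&\ 0\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}0&L^\top&0\\L&0&0\\0&0&0\end{bmatrix}.
\]
Then $(M+X\Lambda)^\top(M+X\Lambda)=\diag(P_1,P_2,0)$. Define
\[
B=-(M+X\Lambda)\diag\big(g(P_1),g(P_2),0\big).
\]

By the definition of $g$, Proposition~\ref{prop:lewis} and $0\in\partial\phi(0)$,
this matrix satisfies~\eqref{eq:kkt}. Equation~\eqref{eq:sys} says exactly that
$B\in T_X$. So $B$ solves~\eqref{eq:pen}. It is the only solution, because $\Phi$ is
strictly convex. To see this, apply the strict convexity of $S\mapsto\tr\phi(S)$ on
symmetric matrices to $S=\left[\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right]$.

If $B_1$ denotes the first $k$ columns of $B$, then
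\[
L=X_2^\top B_1\,(Y_1^\top B_1)^{-1}S_1-E .
\]
The square roots in the Cholesky factors can be written with exponentials and
logarithms. Hence a closed form of order $N$ for~\eqref{eq:pen} yields a countable
family of programs of order $N$ producing $L(E,Q_1,Q_2)$.

\medskip\noindent\emph{Step 3: system~\eqref{eq:sys} exhibits $\Alt_d$.}
For complex symmetric $C$ and $D$, put
\[
E=aI+C,\qquad Q_1=x_0I-E^2+D,\qquad Q_2=x_0I-E^2-D .
\]
Write $L=Z+W$, with $Z$ symmetric and $W$ skew-symmetric. Then
\[
P_1=x_0I+D+EL+L^\top E+L^\top L,\qquad
P_2=x_0I-D-LE-EL^\top+LL^\top .
\]
Near the origin, $F-2k\psi(x_0)$ is a convergent series of traces of words in
$Z,W,C,D$, with coefficients independent of $k$. Give these letters the weights
$1$, $m$, $2m-2$, $2m-1$, respectively. Up to cyclic rotation, every word of weight
at most $2m$ is among
\[
Z^j,\ \ C,\ \ C^2,\ \ CZ,\ \ CZ^2,\ \ D,\ \ DZ,\qquad WZ^j,\ \ WC,\ \ W^2 .
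\]

The traces of $WZ^j$ and $WC$ vanish, since each is a skew-symmetric matrix times a
symmetric one. Setting $Z=C=D=0$ gives $P_1=P_2=x_0I+W^\top W$. So the term with
$W^2$ is $2g(x_0)\tr(W^\top W)$.

The listed words without $W$ remain distinct when the letters commute. Their
coefficients can therefore be read from the case $k=1$, where
\[
F=\psi(x_0+y+Z^2)+\psi(x_0-y+Z^2),\qquad y=D+2(a+C)Z .
\]
This equals $2\psi(x_0)+2g(x_0)Z^2+g'(x_0)y^2$, plus terms of degree at least four
in $(Z,D)$. The terms in $Z$ alone are given by Lemma~\ref{lem:scalar}.

Now replace $(Z,W,C,D)$ by
$(\epsilon Z,\epsilon^mW,\epsilon^{2m-2}C,\epsilon^{2m-1}D)$. By the preceding
computation, $\epsilon^{-2m}(F-2k\psi(x_0))$ converges, uniformly on compact sets,
to
\[
\gamma\tr Z^{2m}+8ag'(x_0)\tr(CZ^2)+4ag'(x_0)\tr(DZ)+2g(x_0)\tr(W^\top W).
\]
The gradients converge as well, by the Cauchy estimates. All four coefficients are
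nonzero. After rescaling $C$ and $D$, the critical point equations of the limit are
\[
W=0,\qquad Z^{2m-1}+CZ+ZC=D .
\]
This system exhibits $\Alt_d$ by Lemma~\ref{lem:model}. By Lemma~\ref{lem:ops}, so
does~\eqref{eq:sys}.

\medskip
Since $d=2^k\ge8$, Lemma~\ref{lem:obstruction} gives $N\ge2^k$. \qed

\end{document}
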